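\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Iso}{Iso}

\begin{document}

\title{Minimax-Optimal Flocking Control for Unicycle Formations with Limited
Turning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a formation of unicycles with limited turning rate
can match a flocking velocity that is revealed in real time to some of the
agents. The agents can reverse, measure the relative poses of their neighbors
on a connected graph, relay messages, and share a clock. If the desired
configuration is known, our sampled-data control law acquires it exactly, in
finite time, from every initial condition. If only the edge lengths are known,
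it converges locally to any infinitesimally rigid formation. For a constant
turning limit $\Omega$ and flocking acceleration at most $\gamma_0$, the
asymptotic velocity error is at most $\pi\gamma_0/(2\Omega)$. No deterministic
causal controller can guarantee less when the flocking speed may reach
$2\gamma_0/\Omega$, and the same law is optimal for every smaller speed bound.
Under a nondecreasing turning limit, zero asymptotic error can be guaranteed if
and only if the limit tends to infinity. We also find the exact cost of link
latency when the speed bound is large enough. The optimal values are attained
with a vanishing sampling period.
\end{abstract}

\section{Introduction}

Teams of mobile robots that carry a load or sweep an area must hold a geometric
pattern while they travel. In the flocking problem, the pattern is fixed and the
team has to translate with a commanded velocity. The command often comes from
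an operator or a tracked object. It is then not known in advance, it reaches
only a few robots directly, and it may stop, reverse, or swerve.

For point-mass agents, the direction of motion can be changed at will, and the
main difficulty lies in the shape. In \cite{Krick}, gradient descent on the
distance errors was shown to stabilize infinitesimally rigid formations
locally. A flocking velocity known to the whole team was added in \cite{Cai},
and leaders with an unknown bounded velocity were considered in \cite{Vu}.
Recently, almost global convergence to a static shape was obtained in
\cite{ZhaoWu} on any connected graph.

A unicycle must turn before it can change its line of motion. In \cite{Zhao},
gradient laws for formation acquisition were adapted to such vehicles with
saturated inputs. A smooth formation controller based on relative positions and
headings was given in \cite{Roza}. Leaders with constant velocity were tracked
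without communication in \cite{Tran}. In \cite{Ryzhov}, unicycles follow a
designed path of shapes by aligning with a guiding vector field.

The closest work, and our starting point, is that of Khaledyan, Liu, and
de Queiroz \cite{KLQ}. Their flocking result \cite[Theorem 3]{KLQ} allows any
bounded flocking velocity with a known acceleration bound, available to a subset
of the agents. It states asymptotic convergence of the shape and velocity
errors from a small neighborhood of a minimally and infinitesimally rigid
formation. The turning rate is not constrained. Indeed, the steering command
contains the rate of rotation of a desired velocity vector, which is singular
where that vector vanishes.

Low speeds are troublesome even for a single vehicle. Obstructions to
stabilizing all feasible trajectories with one continuous feedback were found
in \cite{Lizarraga}. The transverse function method \cite{Morin} tracks
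arbitrary references within a chosen tolerance, but its inputs grow as the
tolerance shrinks. The recent design in \cite{Tariq} addresses ultimate
boundedness through stops and reversals, and leaves the analysis of input
limits open. We know of no earlier result that identifies the best flocking
accuracy compatible with a given turning rate.

In this paper, we solve the flocking problem of \cite{KLQ} under a prescribed
nondecreasing turning limit $\Omega(t)$. We keep its sensing and communication
assumptions, and add a common clock and a spanning tree for relaying messages.
Our law has no singularity and needs no bound on the flocking acceleration. It
acquires the formation globally and in finite time when the desired
configuration is known. With edge lengths alone, it does so locally and
asymptotically, under infinitesimal but not necessarily minimal rigidity. The
velocity error vanishes whenever $\Omega(t)\to\infty$, however slowly.

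Our principal result is the exact worst-case value of the asymptotic velocity
error over deterministic causal controllers. For a constant limit $\Omega$,
acceleration bound $\gamma_0$, and a large enough bound on the flocking speed,
this value is
\[
\gamma_0\Big(\frac{\pi}{2\Omega}+D\tau\Big),
\]
where $\tau\ge0$ is the latency of each link and $D$ is the largest number of
hops from an agent to its nearest informed agent. For $\tau=0$, we obtain the
value for every speed bound.

Several ingredients are borrowed. Copying a common motion after aligning the
local frames follows \cite{Lewis,Oh}, and the distance-based term is that of
\cite{Krick}. The lateral maneuver is a piecewise constant version of steering
by oscillation \cite{Murray,Monaco}. The lower bound adapts the classical escape
strategy of the ``lady in the lake'' game \cite{Basar,VonMoll}, played here in
the plane of velocities.

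\section{Background Material}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, and let
$\mathcal N_i$ be the set of neighbors of node $i$. Placing node $i$ at
$p_i\in\RR^2$ gives a framework $F=(G,p)$ with $p=[p_1,\dots,p_n]$. We write
$p_{ij}=p_i-p_j$. The rigidity matrix $R(p)$ is one half of the Jacobian of
$p\mapsto[\dots,\|p_{ij}\|^2,\dots]$, $(i,j)\in E$, and is linear in $p$. The
framework is infinitesimally rigid if $R(p)$ has rank $2n-3$. In that case,
$\ker R(p)$ is spanned by the infinitesimal translations and rotation of $p$.
We denote by $\Iso(F)$ the set of images of $p$ under isometries of the plane.

Let $u(\theta)=[\cos\theta,\sin\theta]$ and $[x]_+=\max\{x,0\}$. For a scalar or
vector $x$, $\sat_r(x)$ is the projection of $x$ onto the ball of radius $r$
about the origin.

For $w\in\RR^2$, let $\phi(w,\theta)\in[0,\pi/2]$ be the angle between $w$ and
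the line $\RR u(\theta)$, with $\phi(0,\theta)=0$. It is $1$-Lipschitz in
$\theta$. For $s\ge0$, the double cone
$C(\theta,s)=\{w:\phi(w,\theta)\le s\}$ satisfies
\begin{equation}
\dist(w,C(\theta,s))=\|w\|\sin[\phi(w,\theta)-s]_+ . \label{cone}
\end{equation}
It is a line for $s=0$ and the whole plane for $s\ge\pi/2$.

For $0\le\sigma\le\pi/2$, set
$\bar\phi(\sigma)=\pi/2-\sigma+\arctan\sigma\in(0,\pi/2]$. Then
$\sqrt{1+\sigma^2}<2$, and expanding $\cos(\sigma-\arctan\sigma)$ gives
\begin{equation}
\sqrt{1+\sigma^2}\,\sin\bar\phi(\sigma)=\cos\sigma+\sigma\sin\sigma .
\label{ident}
\end{equation}
For $\kappa>0$ and $r\ge0$, define
\begin{equation}
J(\kappa,r)=
\begin{cases}
r, & r\le\kappa,\\
\kappa(\cos\sigma+\sigma\sin\sigma), & r>\kappa,
\end{cases}
\label{J}
\end{equation}
where $\sigma=\min\{\sqrt{r^2/\kappa^2-1},\pi/2\}$. The function $J$ is
continuous and is nondecreasing in $r$. It equals $\pi\kappa/2$ for
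$r\ge\kappa\sqrt{1+\pi^2/4}$, and in particular for $r\ge2\kappa$.

\section{System Model}

Agent $i$ has position $p_i\in\RR^2$ and heading $\theta_i$, and obeys
\begin{equation}
\dot p_i=v_i\,u(\theta_i),\qquad \dot\theta_i=\omega_i,\qquad i=1,\dots,n.
\label{model}
\end{equation}
As in \cite{KLQ}, the speed input $v_i$ may have either sign. The turning input
is subject to
\begin{equation}
|\omega_i(t)|\le\Omega(t), \label{limit}
\end{equation}
where $\Omega$ is a given positive, continuous, nondecreasing function with
limit $\Omega_\infty\in(0,\infty]$. A constant $\Omega$ models an actuator
limit. A growing one lets us measure the steering effort that exact flocking
requires. We call $\Omega$ \emph{regular} if
\begin{equation}
\lim_{t\to\infty}\frac{\Omega(t+K/\Omega(t))}{\Omega(t)}=1
\quad\text{for every }K>0. \label{regular}
\end{equation}
Examples are $\log(2+t)$, positive powers of $1+t$, and $e^t$.

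\section{Problem Statement}

The desired formation is a framework $F^*=(G^*,p^*)$ with connected graph
$G^*=(V^*,E^*)$ and edge lengths $d_{ij}=\|p_i^*-p_j^*\|>0$. The flocking
velocity $v_0$ belongs to the class $\mathcal V$ of continuously differentiable
functions $[0,\infty)\to\RR^2$ with
\begin{equation}
\|v_0(t)\|\le\bar v,\qquad \|\dot v_0(t)\|\le\gamma_0 .
\end{equation}
The constants $\bar v,\gamma_0>0$ are used only in the analysis. The agents in a
nonempty set $V_0\subseteq V^*$ read the current value of $v_0$ in their body
frames. We assume the following.
\begin{enumerate}
\item[A1.] Each agent senses the relative positions of its neighbors in its body
frame.
\item[A2.] Each agent senses the relative headings of its neighbors.
\item[A3.] Neighbors can exchange messages.
\item[A4.] The agents share a clock, and each knows its parent in a spanning
tree of $G^*$ rooted at an agent of $V_0$, labeled $1$.
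\end{enumerate}
Assumptions A1--A3 are those of \cite{KLQ}, while A4 is additional. Until
Section~\ref{sec:latency}, sensing and relaying are instantaneous. We take the
initial body frame of agent $1$ as the inertial frame, so $\theta_1(0)=0$.

Define the shape error and the velocity error by
\[
\Lambda(p)=\dist(p,\Iso(F^*)),\quad
\tilde v(t)=\max_i\|\dot p_i(t)-v_0(t)\| .
\]
Limits involving $\tilde v$ ignore sets of times of measure zero.

\emph{Flocking Problem:} Subject to \eqref{limit}, achieve
\begin{equation}
\Lambda(p(t))\to0\quad\text{and}\quad\tilde v(t)\to0
\quad\text{as }t\to\infty . \label{goal}
\end{equation}
When the second objective cannot be guaranteed, achieve the first one and
minimize
\begin{equation}
\sup_{v_0\in\mathcal V}\ \limsup_{t\to\infty}\ \tilde v(t). \label{cost}
\end{equation}

The minimum is taken over \emph{causal} controllers. For a fixed initial
condition, such a controller deterministically assigns to each
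$v_0\in\mathcal V$ locally bounded measurable inputs satisfying \eqref{limit}.
Two flocking velocities that agree on $[0,t]$ must produce the same motion on
$[0,t]$.

\section{Flocking Control}

The control law is sampled. In each period, every agent first performs a short
maneuver that corrects its position. All agents then turn toward the latest
sample of $v_0$.

Choose a speed margin $m>0$ and a nonincreasing function
$\epsilon:[0,\infty)\to(0,1/4]$ with $\int_0^\infty\epsilon^3dt=\infty$. For
example, $\epsilon$ may be constant or equal to $\frac14(1+t)^{-1/3}$. Starting
from $t_0=0$, let $\epsilon_k=\epsilon(t_k)$, $\Omega_k=\Omega(t_k)$, and
\begin{equation}
\begin{gathered}
h_k=\epsilon_k/\Omega_k,\qquad t_{k+1}=t_k+h_k,\qquad \ell_k=\epsilon_kh_k,\\
B_k=\epsilon_k(1-2\epsilon_k),\qquad \rho_k=m\epsilon_k^3h_k/16 .
\end{gathered}
\label{schedule}
\end{equation}
The periods $h_k$ are bounded below on bounded time intervals, so
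$t_k\to\infty$. By monotonicity,
\begin{equation}
\rho_k\ge\frac m{16}\int_{t_k}^{t_{k+1}}\!\epsilon^3dt,\quad
B_k\ge\epsilon_k^2\ge\Omega_0\int_{t_k}^{t_{k+1}}\!\epsilon\,dt .
\label{sums}
\end{equation}
Hence $\sum\rho_k$, $\sum\epsilon_k^2$, and $\sum B_k$ all diverge. Let $k_0$ be
the least index with $\sum_{k<k_0}\epsilon_k^2\ge\pi$.

\emph{Common command:} Put $w_k=v_0(t_k)$, $\vartheta_k=\theta_1(t_k)$, and
$\phi_k=\phi(w_k,\vartheta_k)$. Agent $1$ sends down the tree a speed $\nu_k$
and an angle $\beta_k$ given by
\begin{equation}
\nu_k=w_k^\top u(\vartheta_k),\qquad |\beta_k|=\min\{\phi_k,B_k\}.
\label{command}
\end{equation}
The sign of $\beta_k$ is the one that turns the line $\RR u(\vartheta_k)$ toward
$w_k$, and is positive if $\phi_k=\pi/2$.

\emph{Corrections:} Let $\tilde\theta_{ik}\in(-\pi,\pi]$ equal
$\theta_i(t_k)-\vartheta_k$ modulo $2\pi$, and define
\[
e_i=p_i-p_1-(p_i^*-p_1^*),\qquad z_{ij}=\|p_{ij}\|^2-d_{ij}^2 .
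\]
The vector $z$ collects the $z_{ij}$, $(i,j)\in E^*$. At time $t_k$, agent $i$
selects a displacement $\Delta_{ik}$ with $\|\Delta_{ik}\|\le\rho_k$. If $p^*$
is known, it uses
\begin{equation}
\Delta_{ik}=-\sat_{\rho_k}(e_i). \label{offset}
\end{equation}
If only the edge lengths are known, it uses
\begin{equation}
\Delta_{ik}=-\sat_{\rho_k}\Big(g\rho_k\sum_{j\in\mathcal N_i}p_{ij}z_{ij}\Big),
\quad k\ge k_0, \label{gradient}
\end{equation}
with a gain $g>0$. In this second case, $\Delta_{ik}$ and $\nu_k$ are set to
zero for $k<k_0$, so the agents initially turn on the spot.

\emph{Inputs:} Let $\Delta^x,\Delta^y$ be the components of $\Delta_{ik}$ in the
body frame of agent $i$ at $t_k$, and put
\[
\lambda_{ik}=\sqrt{\|\Delta_{ik}\|/\rho_k}\in[0,1],\qquad
a=\lambda_{ik}\epsilon_k^2/4 .
\]
In the \emph{shift phase} $[t_k,t_k+\ell_k)$, the inputs are
\begin{equation}
\begin{aligned}
v_i&=\frac a{\sin a}\Big(\nu_k+\frac{\Delta^x}{\ell_k}\Big)
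+\chi_1\frac{a\,\Delta^y}{\ell_k(1-\cos a)},\\
\omega_i&=\chi_2\,4a/\ell_k ,
\end{aligned}
\label{shift}
\end{equation}
where $(\chi_1,\chi_2)$ equals $(-1,-1)$, $(-1,1)$, $(1,1)$, $(1,-1)$ on the
four successive quarters of the phase. If $a=0$, we take $v_i=\nu_k$ and
$\omega_i=0$. In the \emph{turn phase} $[t_k+\ell_k,t_{k+1})$,
\begin{equation}
v_i=\nu_k,\qquad
\omega_i=\frac{\beta_k-\sat_{\epsilon_k^2}(\tilde\theta_{ik})}{h_k-\ell_k}.
\label{turn}
\end{equation}

Let $\vartheta(t)$ equal $\vartheta_k$ in the shift phase and move linearly to
$\vartheta_k+\beta_k$ in the turn phase. The \emph{common velocity} is
$v_c(t)=\nu_ku(\vartheta(t))$ for $t\in[t_k,t_{k+1})$.

We need three lemmas. The first shows that, once their headings agree, the
sampled agents are exact single integrators with a common drift.

\begin{lemma}\label{lem:transform}
The inputs \eqref{shift}, \eqref{turn} satisfy \eqref{limit} and
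\begin{equation}
|v_i|\le(1+\epsilon_0^4/80)\,\bar v+m . \label{speed}
\end{equation}
Moreover, $\vartheta_{k+1}=\vartheta_k+\beta_k$ and
\begin{align}
|\tilde\theta_{i,k+1}|&=[\,|\tilde\theta_{ik}|-\epsilon_k^2\,]_+ ,
\label{heading}\\
p_i(t_{k+1})&=p_i(t_k)+\int_{t_k}^{t_{k+1}}\!v_c\,dt+\Delta_{ik}+\xi_{ik},
\label{integrator}
\end{align}
where $\|\xi_{ik}\|\le\bar vh_k|\tilde\theta_{ik}|$. On $[t_k,t_{k+1})$,
\begin{equation}
\|\dot p_i-v_c\|\le\bar v|\tilde\theta_{ik}|+(m+\bar v)\lambda_{ik},
\label{deviation}
\end{equation}
and the last term can be omitted in the turn phase.
\end{lemma}

\begin{IEEEproof}
In the shift phase, $|\omega_i|\le\epsilon_k^2/\ell_k=\Omega_k$. In the turn
phase, $|\omega_i|\le(B_k+\epsilon_k^2)/(h_k-\ell_k)=\Omega_k$. This gives
\eqref{limit}.

Consider the shift phase with $a>0$, and let $b(t)=\theta_i(t)-\theta_i(t_k)$.
This angle passes linearly through $0,-a,0,a,0$. Over either half of the phase,
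\[
\int\cos b\,dt=\frac{\ell_k\sin a}{2a},\quad
\int\sin b\,dt=\chi_1\frac{\ell_k(1-\cos a)}{2a}.
\]
The displacement in the initial body frame is therefore
$[\nu_k\ell_k+\Delta^x,\Delta^y]$. In the inertial frame, it is
$\nu_k\ell_ku(\theta_i(t_k))+\Delta_{ik}$.

Since $a\le1/64$, we have $1\le a/\sin a\le1+a^2/5$ and $1-\cos a\ge a^2/3$.
Also, $\|\Delta_{ik}\|/\ell_k=m\lambda_{ik}a/4$. Thus
\begin{align*}
|v_i-\nu_k|&\le\frac{\bar va^2}5
+\frac{m\lambda_{ik}}4\Big(a\Big(1+\frac{a^2}5\Big)+3\Big)\\
&\le\frac{\bar va^2}5+m\lambda_{ik},
\end{align*}
which yields \eqref{speed}. Using $|b|\le a$ and $a+a^2/5\le\lambda_{ik}$, we
also get $\|\dot p_i-\nu_ku(\theta_i(t_k))\|\le(m+\bar v)\lambda_{ik}$. The same
conclusions are immediate if $a=0$.

Every agent ends the shift phase with the heading it had at $t_k$. In the turn
phase, $\theta_i-\vartheta$ moves linearly, modulo $2\pi$, from
$\tilde\theta_{ik}$ to
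$\tilde\theta_{ik}-\sat_{\epsilon_k^2}(\tilde\theta_{ik})$. Since
$\tilde\theta_{1k}=0$, this gives $\vartheta_{k+1}=\vartheta_k+\beta_k$ and
\eqref{heading}. Finally, \eqref{integrator} and \eqref{deviation} follow from
$|\nu_k|\le\bar v$ and $\|u(\theta)-u(\theta')\|\le|\theta-\theta'|$.
\end{IEEEproof}

The second lemma is the key estimate. A line can reach any direction in a
quarter turn, and we show that only the variation of $v_0$ during the time
needed for such a turn contributes to the error. Let
\[
\kappa_k=\frac{\gamma_0}{(1-2\epsilon_k)\Omega_k}.
\]
This sequence is nonincreasing, and $\gamma_0h_k=\kappa_kB_k$.

\begin{lemma}\label{lem:cone}
For $k\ge k_0$, let $j=j(k)$ be the largest index with
$\sum_{l=j}^{k-1}B_l\ge\pi/2$. Then $j(k)\to\infty$ as $k\to\infty$. For
$t\in[t_k,t_{k+1})$, we have $t-t_j\le5/\Omega_j$ and
\begin{align}
\|v_c(t)-v_0(t)\|&\le\|w_k\|\sin\phi_k+\gamma_0h_k \label{between}\\
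&\le J(\kappa_j,\bar v)+3\kappa_j\epsilon_j . \label{key}
\end{align}
\end{lemma}

\begin{IEEEproof}
The index $j$ exists by \eqref{sums} and the choice of $k_0$. It tends to
infinity because $\sum B_l=\infty$. By maximality,
$\sum_{l=j}^kB_l\le\pi/2+2\epsilon_j$. Since $h_l\le2B_l/\Omega_j$ for $l\ge j$,
we get $t-t_j\le(\pi+1)/\Omega_j$.

During the period, the line $\RR u(\vartheta(t))$ approaches $w_k$ without
passing it. Hence $\nu_kw_k^\top u(\vartheta(t))\ge\nu_k^2$, and
\[
\|v_c(t)-w_k\|^2\le\|w_k\|^2-\nu_k^2=\|w_k\|^2\sin^2\phi_k .
\]
Adding $\|v_0(t)-w_k\|\le\gamma_0h_k$ proves \eqref{between}.

Next, let $f_l(s)=\dist(w_l,C(\vartheta_l,s))$. By \eqref{command},
$\phi(w_l,\vartheta_{l+1})=[\phi_l-B_l]_+$. So \eqref{cone} gives
$\dist(w_l,C(\vartheta_{l+1},s))=f_l(s+B_l)$. The distance to a set is
$1$-Lipschitz, and therefore
\begin{equation}
f_{l+1}(s)\le f_l(s+B_l)+\kappa_lB_l . \label{recursion}
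\end{equation}
Fix $s\in[0,\pi/2]$, and let $j'\in\{j,\dots,k\}$ be the largest index with
$s+\sum_{l=j'}^{k-1}B_l\ge\pi/2$. Iterate \eqref{recursion} from $k$ back to
$j'$. Since $f_{j'}$ vanishes on $[\pi/2,\infty)$, we obtain
\begin{equation}
f_k(s)\le\kappa_j\sum_{l=j'}^{k-1}B_l
\le\kappa_j\Big(\frac\pi2-s+\epsilon_j\Big). \label{family}
\end{equation}

Put $r=\|w_k\|$. We claim that
\begin{equation}
r\sin\phi_k\le J(\kappa_j,r)+2\kappa_j\epsilon_j . \label{claim}
\end{equation}
This is clear if $r\le\kappa_j$. Otherwise, write
$r=\kappa_j\sqrt{1+\sigma^2}$ with $\sigma>0$. If $\sigma\ge\pi/2$, use
\eqref{family} with $s=0$.

Suppose that $\sigma<\pi/2$. If $\phi_k<\arctan\sigma$, then
$\phi_k\le\bar\phi(\sigma)$. If not, take $s=\phi_k-\arctan\sigma$. Then
$f_k(s)=\kappa_j\sigma$ by \eqref{cone}, and \eqref{family} becomes
$\phi_k\le\bar\phi(\sigma)+\epsilon_j$. In both cases,
$\sin\phi_k\le\sin\bar\phi(\sigma)+\epsilon_j$. Now \eqref{ident} and
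$r<2\kappa_j$ give \eqref{claim}.

Since $r\le\bar v$ and $\gamma_0h_k\le\kappa_j\epsilon_j$, \eqref{key} follows.
\end{IEEEproof}

The third lemma is a discrete form of the local stability result in
\cite{Krick}.

\begin{lemma}\label{lem:gradient}
If $F^*$ is infinitesimally rigid, there are $\delta,\mu,L>0$ such that
$\Lambda(p)\le\delta$ and $0\le\eta\le\mu/L^2$ imply
$\|R(p)^\top z\|\le L\Lambda(p)$ and
\[
\Lambda\big(p-\eta R(p)^\top z\big)^2\le(1-\mu\eta)\Lambda(p)^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $q$ be a point of $\Iso(F^*)$ nearest to $p$, and let $x=p-q$. Then $x$ is
orthogonal to the infinitesimal translations and rotation of $q$, hence to
$\ker R(q)$. From $z=2R(q)x+O(\|x\|^2)$ and $R(p)=R(q)+R(x)$,
\[
R(p)^\top z=2R(q)^\top R(q)x+O(\|x\|^2).
\]
The singular values of $R(q)$ are those of $R(p^*)$, so the estimate is uniform
in $q$. For small $\|x\|$, it gives $x^\top R(p)^\top z\ge\mu\|x\|^2$ and
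$\|R(p)^\top z\|\le L\|x\|$ with suitable $\mu,L>0$. Consequently,
$\|x-\eta R(p)^\top z\|^2\le(1-2\mu\eta+L^2\eta^2)\|x\|^2$, which proves the
lemma.
\end{IEEEproof}

We can now state what the control law achieves.

\begin{theorem}\label{thm:main}
Let A1--A4 hold on a connected graph, and let $v_0\in\mathcal V$. The control
law \eqref{command}--\eqref{turn} satisfies the input bounds \eqref{limit} and
\eqref{speed}, and acquires the formation as follows.
\begin{enumerate}
\item[(F1)] With \eqref{offset} and any initial condition, put
$M_i=\|e_i(0)\|+\bar vt_{k_0}|\tilde\theta_{i0}|$. Then, for all $t\ge0$,
\begin{equation}
\|e_i(t)\|\le M_i+4(m+\bar v)\sqrt{M_i/(m\Omega_0)} . \label{stable}
\end{equation}
Moreover, $\Lambda(p(t))=0$ for all $t\ge T$, where $T$ is the first sampling
instant with $T\ge t_{k_0}$ and
$\int_{t_{k_0}}^T\epsilon^3dt\ge16\max_iM_i/m$.
\item[(F2)] With \eqref{gradient}, let $F^*$ be infinitesimally rigid,
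$\Lambda(p(0))\le\delta$, and $g\le\min\{1/(L\delta),\mu/(L^2\rho_0)\}$. Then
$\Lambda(p(t))\to0$ for all initial headings.
\end{enumerate}
In both cases, the velocity error has the following properties.
\begin{enumerate}
\item[(V1)] If $\Omega_\infty=\infty$, then $\tilde v(t)\to0$.
\item[(V2)] If $\Omega_\infty<\infty$ and $\epsilon(t)\to0$, then
\[
\limsup_{t\to\infty}\tilde v(t)\le J(\gamma_0/\Omega_\infty,\bar v)
\le\frac{\pi\gamma_0}{2\Omega_\infty}.
\]
\item[(V3)] In the setting of (V2), suppose that for all large $t$ the vector
$v_0(t)$ is nonzero and its direction rotates at a rate of at most
$\Omega'<\Omega_\infty$. Then $\tilde v(t)\to0$.
\end{enumerate}
Finally, in case (F1), if $\Omega$ is regular and $\epsilon(t)\to0$, then
\begin{equation}
\limsup_{t\to\infty}\Omega(t)\tilde v(t)\le\pi\gamma_0/2 . \label{rate}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The input bounds are in Lemma~\ref{lem:transform}. By \eqref{heading},
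$|\tilde\theta_{ik}|$ is nonincreasing in $k$ and vanishes for $k\ge k_0$.

In case (F1), $\Delta_{1k}=0$ and $\dot p_1=v_c$. From \eqref{integrator},
\begin{equation}
\|e_i(t_{k+1})\|\le[\,\|e_i(t_k)\|-\rho_k\,]_++\bar vh_k|\tilde\theta_{ik}| .
\label{erec}
\end{equation}
The last terms sum over $k$ to at most $\bar vt_{k_0}|\tilde\theta_{i0}|$, so
$\|e_i(t_k)\|+\bar vh_k|\tilde\theta_{ik}|\le M_i$ for all $k$. Integrating
\eqref{deviation} gives
$\|e_i(t)\|\le M_i+(m+\bar v)\ell_k\lambda_{ik}$ on $[t_k,t_{k+1}]$. Since
$\ell_k^2/\rho_k=16/(m\Omega_k)$ and $\|\Delta_{ik}\|\le M_i$, this proves
\eqref{stable}. By \eqref{sums} and \eqref{erec}, $e_i(t_k)=0$ for $t_k\ge T$.
From $T$ on, all corrections vanish, so $\dot p_i=v_c$ and $e_i(t)=0$.

In case (F2), $p(t_{k_0})=p(0)$. Write $\Lambda_k=\Lambda(p(t_k))$, and suppose
that $k\ge k_0$ and $\Lambda_k\le\delta$. The sum in \eqref{gradient} is the
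$i$th block of $R(p)^\top z$. As $gL\delta\le1$, the saturation is inactive. By
\eqref{integrator}, $p(t_{k+1})$ is a translate of
$p(t_k)-g\rho_kR^\top z$. Since $\rho_k\le\rho_0$, Lemma~\ref{lem:gradient}
gives
\[
\Lambda_{k+1}^2\le(1-\mu g\rho_k)\Lambda_k^2 .
\]
By induction, this holds for all $k\ge k_0$, and $\sum\rho_k=\infty$ implies
$\Lambda_k\to0$. Then $\lambda_{ik}^2\le gL\Lambda_k\to0$, and
\eqref{deviation} shows that $\dot p_i-v_c\to0$. Because $h_k\le h_0$, the shape
error also tends to zero between the samples.

In both cases $\dot p_i-v_c\to0$, so it suffices to prove (V1)--(V3) for
$\|v_c-v_0\|$. For (V1), $\kappa_j\to0$ in \eqref{key}, and
$J(\kappa_j,\bar v)\le\pi\kappa_j/2$. For (V2),
$\kappa_j\to\gamma_0/\Omega_\infty$ and $\epsilon_j\to0$ in \eqref{key}.

For (V3), there is $c<1$ such that $\Omega'h_k\le cB_k$ for large $k$. Hence
$\phi_{k+1}\le[\phi_k-B_k]_++cB_k$. At each such step, either
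$\phi_{k+1}\le\phi_k-(1-c)B_k$ or $\phi_{k+1}\le\epsilon_k$. The second
alternative occurs infinitely often because $\sum B_k=\infty$, and $\phi_k$
decreases between its occurrences. Thus $\phi_k\to0$, and \eqref{between}
applies.

Lastly, in case (F1) we have $\tilde v=\|v_c-v_0\|$ for $t\ge T$. By
Lemma~\ref{lem:cone},
\[
\Omega(t)\tilde v(t)\le\frac{\Omega(t_j+5/\Omega_j)}{\Omega_j}\cdot
\frac{\gamma_0(\pi/2+3\epsilon_j)}{1-2\epsilon_j},
\]
and \eqref{rate} follows from \eqref{regular}.
\end{IEEEproof}

\begin{remark}
Parts (F2) and (V1) give both flocking objectives of \cite[Theorem 3]{KLQ} from
the same edge-length data. Minimal rigidity and knowledge of $\gamma_0$ are no
longer needed, at the price of A4. Part (F1) uses $p^*$ as well. Some additional
data are unavoidable for a global result, since noncongruent frameworks can have
the same edge lengths.
\end{remark}

\begin{remark}\label{rem:local}
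No compass or absolute position is required. Agent $1$ evaluates
\eqref{command} in its body frame, and $\vartheta_k=\sum_{l<k}\beta_l$. At
$t_k$, the parent $j$ of agent $i$ forwards $\nu_k,\beta_k,\vartheta_k$, its
heading $\theta_j$, and, for \eqref{offset}, its error $e_j$. Agent $i$ obtains
$\theta_i$ from A2. It can then rotate its measurement of $p_{ij}$ into the
inertial frame and compute $e_i=e_j+p_{ij}-(p_i^*-p_j^*)$.
\end{remark}

\begin{remark}
The sampling period tends to zero if $\epsilon\to0$ or $\Omega\to\infty$. With
constant $\epsilon$ and $\Omega$, it is fixed. In case (F1), \eqref{key} and the
homogeneity of $J$ then give
\[
\tilde v(t)\le
\frac{J(\gamma_0/\Omega,\bar v)+3\epsilon\gamma_0/\Omega}{1-2\epsilon},
\qquad t\ge T .
\]
A smaller $\epsilon$ improves this bound but slows the acquisition of the
formation. By \eqref{speed}, any speed limit above $\bar v$ can be met by taking
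$m$ and $\epsilon_0$ small.
\end{remark}

\section{Optimality of the Flocking Control}

We now show that the bounds in Theorem~\ref{thm:main} cannot be lowered. The
argument concerns the heading of one agent. It therefore also applies to
controllers that are centralized, use arbitrary speeds, or ignore the formation.

The adverse flocking velocity follows the two stages of the lady's escape
\cite{Basar,VonMoll}. It first moves on a circle small enough that its direction
outruns the heading, until the two are nearly perpendicular. It then leaves
tangentially. The controller may reverse its turn, so the side of the escape is
chosen anew after each short step.

\begin{lemma}\label{lem:round}
Let $W,\eta>0$, $0<\kappa<\gamma_0/W$, and $0\le\sigma\le\pi/2$, with
$\kappa\sqrt{1+\sigma^2}\le\bar v$. There is a constant $K$, depending only on
$\kappa W/\gamma_0$, $\sigma$, and $\eta$, with the following property. Let an
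angle $\theta(t)$ depend causally on $v_0\in\mathcal V$ and be $W$-Lipschitz on
$[t',t'+K/W]$. Suppose that $v_0$ has been chosen up to $t'$, with
$v_0(t')=\dot v_0(t')=0$. Then $v_0$ can be continued in $\mathcal V$ to a time
$t^*\le t'+K/W$ at which $\dot v_0=0$, $\|v_0\|<2\kappa$, and
\begin{equation}
\dist(v_0,\RR u(\theta))\ge\kappa(\cos\sigma+\sigma\sin\sigma-\eta).
\label{round}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $c>1$ with $c\kappa W<\gamma_0$. Choose $b\in(0,\eta/2]$ such that
$\sigma=Nb$ for an integer $N\ge0$. We build $v_0$ in steps of duration $b/W$.
In one step, $\theta$ changes by at most $b$. Since $c\kappa b<\gamma_0b/W$, the
point $v_0$ can traverse any segment of length at most $c\kappa b$, with
$\dot v_0$ continuous, bounded by $\gamma_0$, and zero at both ends. All
endpoints will lie in the disc of radius $\kappa\sqrt{1+\sigma^2}$, so
$\|v_0\|\le\bar v$ throughout.

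Use $\lceil1/b\rceil$ steps to reach the circle of radius $\kappa$. At the start
of each later step, causality determines $\theta$ and $\phi=\phi(v_0,\theta)$
from the part of $v_0$ already built. Given $\psi>0$, we obtain the direction of
the next endpoint by rotating that of $v_0$ through $\min\{\psi,\pi/2-\phi\}$,
toward a nearest normal of the current line $\RR u(\theta)$. At the end of the
step, the new angle satisfies
\begin{equation}
\phi^+\ge\min\{\phi+\psi,\pi/2\}-b . \label{step}
\end{equation}

In the first stage, the endpoints stay on the circle and $\psi=cb$. Each chord
has length at most $c\kappa b$. By \eqref{step}, after
$\lceil\pi/(2(c-1)b)\rceil$ steps we have $\phi\ge\pi/2-b$.

The second stage has steps $l=1,\dots,N$. Step $l$ ends at the radius
$\kappa\sqrt{1+(lb)^2}$ and uses
\[
\psi=\arctan(lb)-\arctan((l-1)b).
\]
By the law of cosines, its segment is no longer than the one from
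$\kappa[1,(l-1)b]$ to $\kappa[1,lb]$, whose length is $\kappa b$. We claim that
$\phi\ge\bar\phi(lb)-b$ after $l$ steps. This holds for $l=0$. If it holds for
$l-1$, then at the start of step $l$,
\[
\phi+\psi\ge\bar\phi((l-1)b)-b+\psi=\bar\phi(lb).
\]
Since $\bar\phi(lb)\le\pi/2$, the claim follows from \eqref{step}.

At the end, $\|v_0\|=\kappa\sqrt{1+\sigma^2}<2\kappa$ and
$\sin\phi\ge\sin\bar\phi(\sigma)-b$. Together with \eqref{ident}, this proves
\eqref{round}. We may take $K$ to be $b$ times the total number of steps.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Consider any initial condition and any causal controller. If
$\Omega_\infty<\infty$, then
\begin{equation}
\sup_{v_0\in\mathcal V}\limsup_{t\to\infty}\tilde v(t)\ge
J(\gamma_0/\Omega_\infty,\bar v). \label{lower1}
\end{equation}
If $\Omega_\infty=\infty$ and $\Omega$ is regular, then
\begin{equation}
\sup_{v_0\in\mathcal V}\limsup_{t\to\infty}\Omega(t)\tilde v(t)\ge
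\pi\gamma_0/2 . \label{lower2}
\end{equation}
\end{theorem}

\begin{IEEEproof}
By \eqref{model}, $\tilde v\ge\dist(v_0,\RR u(\theta_1))$ almost everywhere. The
right-hand side is continuous, so it suffices to bound it below along a sequence
of times tending to infinity. We apply Lemma~\ref{lem:round} repeatedly with
$\theta=\theta_1$. After each application, we return $v_0$ to rest at the origin
along a segment and wait for at least one time unit. This defines a single
$v_0\in\mathcal V$.

For \eqref{lower1}, take $W=\Omega_\infty$ and
$0<\kappa<\min\{\gamma_0/W,\bar v\}$. Take $\sigma$ as in \eqref{J} with
$r=\bar v$. We obtain $\limsup\tilde v\ge J(\kappa,\bar v)-\kappa\eta$. Now let
$\eta\to0$ and $\kappa\to\min\{\gamma_0/W,\bar v\}$. The bound tends to
$J(\gamma_0/W,\bar v)$, whichever of the two numbers is smaller.

For \eqref{lower2}, fix $c_1>1$. For an application starting at $t'$, take
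$W=c_1\Omega(t')$, $\kappa=\gamma_0/(c_1W)$, and $\sigma=\pi/2$. Then $K$ does
not depend on $t'$. For all large $t'$, we have $2\kappa\le\bar v$, and
\eqref{regular} gives $\Omega\le W$ on $[t',t'+K/W]$. Keep $v_0=0$ until such
times. Each application then yields
\[
\Omega(t^*)\dist\big(v_0(t^*),\RR u(\theta_1(t^*))\big)\ge
\frac{\gamma_0}{c_1^2}\Big(\frac\pi2-\eta\Big).
\]
Let $c_1\to1$ and $\eta\to0$.
\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the following.

\begin{corollary}
Let A1--A4 hold on a connected graph with $p^*$ known. A causal controller
achieving \eqref{goal} for every $v_0\in\mathcal V$ exists if and only if
$\Omega_\infty=\infty$. If $\Omega_\infty<\infty$, the minimum of \eqref{cost}
is $J(\gamma_0/\Omega_\infty,\bar v)$. One controller attains it for all
$\gamma_0$ and $\bar v$ at once, and acquires the formation in finite time from
every initial condition.
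\end{corollary}

\begin{remark}\label{rem:preview}
Advance knowledge of $v_0$ does not remove the obstruction. Take
$v_0(t)=ru(\gamma_0t/r)$ with $0<r<\min\{\gamma_0/\Omega_\infty,\bar v\}$. Its
direction rotates faster than any admissible heading, so the two are
perpendicular at arbitrarily late times and $\limsup\tilde v\ge r$. Thus preview
can reduce the optimal error by a factor of at most $\pi/2$. The example also
shows that any law achieving \eqref{goal} on all of $\mathcal V$ must use turning
rates with no uniform bound.
\end{remark}

\section{Flocking Control with Link Latency}\label{sec:latency}

Suppose now that every measurement in A1 and A2, and every message in A3,
arrives $\tau>0$ time units late. The agents in $V_0$ still read $v_0$ without
delay. We call a causal controller \emph{distributed} if the inputs and messages
of each agent are determined by the data that it has received so far. Let $D$ be
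the largest distance in $G^*$ from an agent to the set $V_0$.

\begin{theorem}
Let A1--A4 hold with latency $\tau$ on a connected graph, with $p^*$ known. Let
$\Omega$ be constant and $\bar v\ge\gamma_0(D\tau+2/\Omega)$. For every initial
condition, the minimum of \eqref{cost} over distributed controllers is
\begin{equation}
\gamma_0\Big(\frac\pi{2\Omega}+D\tau\Big). \label{latency}
\end{equation}
It is attained by a controller that satisfies \eqref{speed} and acquires the
formation exactly in finite time.
\end{theorem}

\begin{IEEEproof}
For the upper bound, let the agents stand still until time $2n\tau$, and start
the schedule \eqref{schedule} at $t_0=2n\tau$ with $\epsilon(t)\to0$. The relay
of Remark~\ref{rem:local} gives each agent $\theta_i(0)$ and $e_i(0)$ by time
$(n-1)\tau$. From then on, each agent knows its inertial heading by integrating
its own turning input.

Every agent in $V_0$ evaluates \eqref{command} with $w_k=v_0(t_k-D\tau)$,
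$\vartheta_0=0$, and $\vartheta_{k+1}=\vartheta_k+\beta_k$. All of them obtain
the same pair $(\nu_k,\beta_k)$ at time $t_k-D\tau\ge(n+1)\tau$. Forwarded along
shortest paths from $V_0$, this pair reaches every agent by $t_k$. Under
\eqref{offset}, these pairs determine the inputs of agent $1$. Agent $i$ can
therefore compute $\tilde\theta_{ik}$ and $e_i(t_k)$ from its delayed data by
integrating \eqref{model}, and can apply \eqref{offset}, \eqref{shift}, and
\eqref{turn}.

The resulting motion is that of Theorem~\ref{thm:main} for the flocking velocity
$v_0(t-D\tau)$. The upper bound follows from (F1), (V2), and
$\|v_0(t)-v_0(t-D\tau)\|\le\gamma_0D\tau$.

For the lower bound, consider two flocking velocities that agree on $[0,t]$. We
claim that the motions and messages of all agents at distance at least $d$ from
$V_0$ agree on $[0,t+d\tau]$. For $d=0$, this is causality. An agent at distance
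at least $d+1$ does not read $v_0$, and all its neighbors are at distance at
least $d$. It thus receives the same data up to time $t+(d+1)\tau$, which proves
the claim by induction.

Choose an agent $i$ at distance $D$. By the claim,
$\theta(t)=\theta_i(t+D\tau)$ depends causally on $v_0$. Apply
Lemma~\ref{lem:round} to it with $W=\Omega$, $\sigma=\pi/2$, and $\eta<1$. During
$[t^*,t^*+D\tau]$, move $v_0$ a further distance $(1-\eta)\gamma_0D\tau$,
perpendicularly away from the line $\RR u(\theta(t^*))$. Its norm stays below
$2\kappa+\gamma_0D\tau\le\bar v$. At time $t^*+D\tau$, this line is the heading
line of agent $i$, and its distance from $v_0$ is at least
\[
\kappa(\pi/2-\eta)+(1-\eta)\gamma_0D\tau .
\]
Repeat the construction as in Theorem~\ref{thm:lower}. Letting $\eta\to0$ and
$\kappa\to\gamma_0/\Omega$ gives \eqref{latency}.
\end{IEEEproof}

\section{Conclusion}

We found the least worst-case asymptotic velocity error with which a causally
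controlled unicycle formation can flock under a turning-rate limit. A rule that
turns the common heading line toward the latest velocity sample attains this
value as the sampling period vanishes. Under A1--A4, holding the formation
exactly adds nothing to the error. For a large enough speed bound, link latency
adds exactly $\gamma_0D\tau$. The analysis assumes exact measurements and the
kinematic model, and it does not address collisions or target interception. The
exact optimum with preview, which Remark~\ref{rem:preview} locates within a
factor of $\pi/2$, is not determined here.

\end{document}
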